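# On the Price of Nonnegative Kernels in Weighted Average Estimation

Claude

*Autonomous unpublished manuscript*

**A Preprint**

## Abstract

Adank predicts by a weighted average of responses whose kernel is learned from data. The kernel is signed in general, but it is made nonnegative and normalized when the prediction must remain in a convex set. We determine what this restriction costs for the best possible kernel, even one chosen with full knowledge of the distribution. With $m$ averaged observations, a signed kernel attains squared risk $O(1/m)$. For a nondegenerate smooth regression function with $d$ predictors and $q$ outputs, the optimal risk of nonnegative normalized weights has order $(\log m)/m$ if $q=1$, order $m^{-1+(q-1)/(d+4)}$ if $2\le q\le d$, and order $m^{-4/(d+4)}$ if $q>d$. In the first two cases we find the exact constant, and a rectified linear kernel attains it. The polynomial lower bounds hold whenever no weight depends on the response that it multiplies, so they cover honest random forests with arbitrary splitting rules. Symmetry alone preserves the rate $1/m$, but combined with nonnegativity it is polynomially costly even for one output.

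## 1 Introduction

Xu et al. [2024] proposed Adank, which learns a kernel $f$ on a training subset and predicts by

$$\hat Y=\frac1m\sum_{i=1}^m f(X_i,X)Y_i \tag{1}$$

on a separate evaluating subset of size $m$. They deliberately allow $f$ to be signed and asymmetric. Their evaluating subset is much smaller than the training subset, which is appropriate when averaging adds an error of order $1/m$. For positive-definite matrices and graph Laplacians, however, they turn to nonnegative kernels, normalized in the former case. Their theory, in turn, uses symmetric kernels.

This raises a question: *how much accuracy do these constraints cost when the kernel can be learned perfectly?*

Two opposite answers are plausible. Classical nonnegative kernels saturate at the rate $m^{-4/(d+4)}$. On the other hand, a learned kernel can pool distant observations and cancel their biases, so it might recover the rate $1/m$. We show that the dimension of the response decides between the two. Bias cannot be cancelled near the boundary of the convex hull of the conditional means, and only few observations have means near any given boundary point.

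The contributions are as follows.

- For every bounded regression function, we characterize the optimal risk of nonnegative normalized weights up to a constant. The worst case is $m^{-4/(q+3)}$ for $q\ge2$, whatever the input space.
- Under a curvature condition, we find the exact asymptotic risk. For smooth models, each additional output costs a factor $m^{1/(d+4)}$ until the classical saturation rate is reached.
- We extend the polynomial lower bounds to all honest weights, and we show that symmetric nonnegative kernels pay a further price.

Section 2 reviews related works, and Section 3 defines the rules and the optimal kernel. Section 4 gives examples, Section 5 states the theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related works

**Nadaraya–Watson estimation.** Stone [1977] studied the consistency of general probability weights. Kernels of order higher than two must take negative values, which is the source of classical saturation; see Tsybakov [2009]. That argument concerns a fixed kernel shape. Noh et al. [2017] showed that a learned local metric can substantially reduce the bias of nonnegative weights. Our results give the limit of all such improvements under sample splitting.

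**Trees and forests.** Honest forests [Wager and Athey, 2018] are weighted averages with learned nonnegative weights. Forest weights are also used for multivariate and non-Euclidean responses [Ćevid et al., 2022, Qiu et al., 2024]. Lin and Jeon [2006] proved lower bounds for nonadaptive forests. The closest statistical result known to us is that of Tan et al. [2021], who bounded from below the risk of a single honest axis-aligned tree whose partition is chosen by an oracle. We adopt the same oracle viewpoint, but allow arbitrary weights and hence arbitrary ensembles.

**Balancing weights.** Minimizing imbalance and variance over nonnegative weights is standard in causal inference [Zubizarreta, 2015, Ben-Michael et al., 2021]. Convex duality gives weights that are positive parts of affine functions, as in sparsemax [Martins and Astudillo, 2016]. Our Lemma 1 is this familiar duality. The new task is to evaluate the optimum at a random target.

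**Random polytopes.** Without noise, our problem concerns the distance from a random point to the convex hull of a sample. Caps and curvature govern such problems [Bárány and Larman, 1988, Schütt, 1994], and Hayakawa et al. [2023] related this distance to a relaxed Tukey depth. Our proof of Theorem 2 borrows the floating body idea from this literature. With noise, a cap must contain enough observations to average over, which changes the exponents.

## 3 Method

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $du$ for surface measure on the unit sphere $\mathbb S^{q-1}$. The model is

$$Y=h(X)+\epsilon\in\mathbb R^q,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb E(|\epsilon|^2\mid X)=\sigma^2,$$

with $h$ bounded. The evaluating subset $(X_i,Y_i)_{i\le m}$ consists of independent copies of $(X,Y)$. The training subset and any auxiliary randomness are denoted by $\mathscr D$ and are independent of these variables. The risk of a prediction is $\mathbb E|\hat Y-h(X)|^2$.

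Put $Z=h(X)$, $Z_i=h(X_i)$ and $\lambda=\sigma^2/m$. Let $K$ be the convex hull of the support of $Z$, and define

$$H(u)=\max_{z\in K}\langle u,z\rangle,\qquad \delta_u(z)=H(u)-\langle u,z\rangle .$$

For a unit vector $u$, the set $\{z\in K:\delta_u(z)\le s\}$ is the cap of width $s$. Positive constants $c,C$ never depend on $m$ or on the rule.

### 3.2 Constrained rules

A *convex rule* is $\hat Y=\sum_iw_iY_i$ with $w_i\ge0$ and $\sum_iw_i=1$. We distinguish two kinds.

- It is *split* if the weights are functions of $(X,X_1,\dots,X_m,\mathscr D)$. Normalized nonnegative Adank is of this kind.
- It is *honest* if each $w_i$ is a function of those variables and of $(Y_j)_{j\ne i}$. This includes cross-fitting, and forests in which each tree uses its own sample split. In these cases $m$ is the full sample size.

Let $R_m^+$ and $R_m^{\rm hon}\le R_m^+$ be the infima of the risk over the two classes. The rules may depend on the true distribution, so lower bounds apply to every architecture and training algorithm. A split rule has risk

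$$\mathbb E\Big[\Big|Z-\sum_iw_iZ_i\Big|^2+\sigma^2\sum_iw_i^2\Big]. \tag{2}$$

For rules of the form (1), let $R_m^{s}$ be the infimum over symmetric kernels of unit mass, meaning $\mathbb E[f(X_1,X)\mid X]=1$. Let $R_m^{s+}$ be the infimum when the kernel is also nonnegative.

### 3.3 The rectified kernel

For $z\in K$, define

$$r_\lambda(z)=\max_{\ell\text{ affine}}\Big\{2\ell(z)-|\nabla\ell|^2-\lambda^{-1}\mathbb E\,\ell(Z)_+^2\Big\}. \tag{3}$$

The maximizer $\ell_z$ is unique by Lemma 1. The *rectified rule* uses

$$f^*(x',x)=\lambda^{-1}\ell_{h(x)}\big(h(x')\big)_+,\qquad w_i=\frac{f^*(X_i,X)}{\sum_jf^*(X_j,X)}, \tag{4}$$

with equal weights if the denominator vanishes. Thus $f^*$ is a single ReLU unit applied to the conditional mean of the reference point.

Given a pilot estimate $\hat h$ computed from $\mathscr D$, a data-driven counterpart is

$$\hat w=\operatorname*{argmin}_{w_i\ge0,\ \sum w_i=1}\Big|\hat h(X)-\sum_iw_i\hat h(X_i)\Big|^2+\sigma^2\sum_iw_i^2 . \tag{5}$$

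## 4 Examples

Consider the following models, with independent isotropic Gaussian noise.

(A) $X$ is uniform on $[0,1]^d$, and $h(x)=(y_1,\dots,y_q)e^{-|y|^2/2}$, where $y_j=4x_j-2$ for $j\le d$, and $q\le d$.

(B) $X$ is uniform on $[0,1]^d$, and $h(x)=(x,|x|^2)$, so that $q=d+1$.

(C) $X$ is uniform on $\mathbb S^d$, and $h(x)=(x_1,\dots,x_q)$ with $q\le d+1$.

Table 1: Orders of the optimal risks, proved in Appendix A.8.

| Model | $R_m^s$ | $R_m^+$ | $R_m^{s+}$ |
|---|---|---|---|
| (A), $q=1$ | $O(m^{-1})$ | $m^{-1}\log m$ | at least $m^{-4/5}$ |
| (A), $2\le q\le d$ | $O(m^{-1})$ | $m^{-1+(q-1)/(d+4)}$ | at least $m^{-4/(q+4)}$ |
| (B) | $O(m^{-1})$ | $m^{-4/(d+4)}$ | at least $m^{-4/(d+4)}$ |
| (C), $q=1$ | $O(m^{-1})$ | $m^{-1}\log m$ | $m^{-4/5}$ |
| (C), $2\le q\le d$ | $O(m^{-1})$ | $m^{-1+(q-1)/(d+4)}$ | $m^{-4/(q+4)}$ |
| (C), $q=d+1$ | $O(m^{-1})$ | $m^{-4/(q+3)}$ | at least $m^{-4/(q+3)}$ |

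In model (B) the regression function is one known quadratic map. Even so, no honest forest improves on the classical rate $m^{-4/(d+4)}$.

## 5 Theory

### 5.1 General distributions

**Assumption 1.** *We have $|h|\le B$ and $\mathbb E(|\epsilon|^2\mid X)=\sigma^2>0$.*

We begin with an elementary benchmark for signed kernels.

**Proposition 1.** *Suppose Assumption 1 holds. Then $R_m^s\le(q+1)(B^2+\sigma^2)/m$.*

**Theorem 1.** *Suppose Assumption 1 holds. Then, for every $m$,*

$$\mathbb E\,r_\lambda(Z)\le R_m^+\le 8(1+4B^2/\sigma^2)\,\mathbb E\,r_\lambda(Z),$$

*and the rectified rule satisfies the upper bound.*

**Theorem 2.** *Suppose Assumption 1 holds and $m\ge2$. Then $R_m^+\le Cm^{-1}\log m$ if $q=1$, and $R_m^+\le Cm^{-4/(q+3)}$ if $q\ge2$. Here $C$ depends only on $q,B,\sigma$. Neither order can be improved.*

In particular, separate weights for each coordinate would cost only a logarithm. The polynomial price comes from sharing one set of weights, which is what keeps the prediction in a convex set containing the responses.

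To treat honest rules and to obtain exact constants, we use two more conditions.

**Assumption 2.** *For some $\kappa\ge1$, we have $\mathbb E(|\epsilon|^4\mid X)\le\kappa$ and $\mathbb E(\langle u,\epsilon\rangle^2\mid X)\ge1/\kappa$ for all unit vectors $u$.*

**Assumption 3.** *There are $a>0$ and a continuous positive function $V$ such that*

$$\mathbb P(\delta_u(Z)\le s)=(1+o(1))V(u)s^a\qquad(s\downarrow0),$$

*uniformly in $u\in\mathbb S^{q-1}$. If $q\ge2$, then $H$ is $C^2$ away from the origin, and $\nabla^2H(u)$ is positive definite on $u^\perp$, with determinant $J(u)$ on that subspace.*

Here $1/J(u)$ is the Gauss curvature of $K$ at the point with normal $u$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and let $m\to\infty$. If $q=1$, then*

$$R_m^+\sim\frac{4(a+1)a^{a+1}}{(a+2)^{a+2}}\cdot\frac{\sigma^2\log m}{m}.$$

*If $q\ge2$, put $b=a-(q-1)/2$ and $\beta=(b+2)/(a+2)$. Then $b\ge0$ and*

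$$R_m^+\sim c_{q,a}\Big(\frac{\sigma^2}{m}\Big)^{\beta}\int_{\mathbb S^{q-1}}J(u)^{1/2}V(u)^{1-\beta}\,du,$$

*where*

$$c_{q,a}=\frac{2\,\Gamma(a+2)\Gamma(1-\beta)}{(2\pi)^{(q-1)/2}(a+2)\Gamma(b+3-\beta)}\Big(\frac a{a+2}\Big)^{b+2}\Big(\frac{(a+1)(a+2)}a\Big)^{\beta}. \tag{6}$$

*In both cases, the risk of the rectified rule is $(1+o(1))R_m^+$. If $q\ge2$ and Assumption 2 also holds, then $R_m^{\rm hon}\asymp m^{-\beta}$.*

The regression function need not be known to attain these values.

**Proposition 2.** *Suppose Assumption 1 holds. The square root of the risk of rule (5) is at most $(R_m^+)^{1/2}+4(\mathbb E\|\hat h-h\|_\infty^2)^{1/2}$.*

For example, take the split $m=n^{2\alpha/(d+2\alpha)}$ of Xu et al. [2024], where $n$ is the total sample size. A pilot with the usual squared supremum error $O((\log n/n)^{2\alpha/(d+2\alpha)})$ for $\alpha$-Hölder functions then attains the exact constant of Theorem 3 when $q\ge2$.

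### 5.2 Regression

**Assumption 4.** *The predictor has a continuous positive density $p$ on $[0,1]^d$, and $h$ is $C^2$ on this cube.*

Call a direction $u$ *regular* if $\langle u,h\rangle$ has a unique maximizer $x_u$, this point is interior, and $Q_u=-\nabla^2\langle u,h\rangle(x_u)$ is positive definite. Its *rank* is the rank of the Jacobian $Dh(x_u)$. Since $u^\top Dh(x_u)=0$, the rank is at most $\min(q-1,d)$.

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold. Then, for sufficiently large $m$, the following statements hold.*

*(i) We have $R_m^+\le Cm^{-4/(d+4)}$.*

*(ii) If some direction is regular of rank $k$, then $R_m^{\rm hon}\ge cm^{-1+k/(d+4)}$. In particular, one regular direction of rank $d$ forces $R_m^{\rm hon}\asymp R_m^+\asymp m^{-4/(d+4)}$.*

*(iii) If every direction is regular of rank $q-1$, then Theorem 3 applies with*

$$a=\frac d2,\qquad V(u)=\frac{(2\pi)^{d/2}p(x_u)}{\Gamma(1+d/2)\sqrt{\det Q_u}},\qquad \beta=1-\frac{q-1}{d+4}.$$

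We next combine nonnegativity with symmetry.

**Theorem 5.** *Suppose Assumption 1 holds. Assume that, for some $j>0$ and some set $U$ with $\mathbb P(X\in U)>0$,*

$$\mathbb P(X\in U,\ |h(X)-z|\le\rho)\le C\rho^j\quad\text{for all }z\text{ and all }\rho>0.$$

*Then $R_m^{s+}\ge cm^{-4/(j+4)}$ for sufficiently large $m$. Under Assumption 4, the hypothesis holds whenever $Dh$ has rank $j$ at some point.*

For $q\le d$ we have $4/(q+4)<1-(q-1)/(d+4)$. With $j=q$, symmetry therefore adds a polynomial loss to the rate in Theorem 4(iii).

### 5.3 Classification

Let $Y$ be one-hot with $q+1$ classes. Then $h$ is the vector of class probabilities, and the risk is the excess Brier score. Directions are taken within the $q$-dimensional plane of the simplex. In this setting no normalization needs to be assumed.

**Corollary 1.** *Suppose Assumption 4 holds and the class probabilities are bounded away from zero.*

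*(i) Consider nonnegative weights that are functions of $(X,X_1,\dots,X_m,\mathscr D)$, normalized or not. If every direction is regular of rank $q-1$, their optimal risk has order $m^{-1}\log m$ for two classes and $m^{-1+(q-1)/(d+4)}$ for more. If some direction is regular of rank $d$, the order is $m^{-4/(d+4)}$.*

*(ii) If $Dh$ has rank $j\ge1$ at some point, every symmetric nonnegative kernel in (1) has risk at least $cm^{-4/(j+4)}$ for sufficiently large $m$.*

## 6 Conclusion

Learning a nonnegative kernel removes classical saturation, up to a logarithm, for a scalar response. In nondegenerate smooth models it removes less with each additional output, and nothing once there are more outputs than predictors. This gives a quantitative reason for the signed kernels of Adank, and it shows that the normalized nonnegative version can require a polynomially larger evaluating subset.

Our results concern squared loss, and do not cover the Jeffrey divergence or cross entropy. For honest rules we determine the polynomial orders, but not the constant or the logarithm at $q=1$. Theorem 5 is shown to be attained only in model (C) with $q\le d$.

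## Appendix

### A.1 Two lemmas

Put $M_u(s)=\mathbb E(s-\delta_u(Z))_+^2$.

**Lemma 1.** *Let $z\in K$. The maximizer $\ell_z$ in (3) exists, is unique, and is continuous in $z$. Every $f=f(X)\ge0$ with $\mathbb Ef=1$ satisfies*

$$r_\lambda(z)\le|z-\mathbb E fZ|^2+\lambda\mathbb Ef^2. \tag{7}$$

*The function $f=\ell_z(Z)_+/\lambda$ has mean one and gives equality, and $\ell_z(z)=r_\lambda(z)\ge\lambda$. Moreover,*

$$r_\lambda(z)=\sup_{|u|=1,\ s>0}\frac{(s-\delta_u(z))_+^2}{1+M_u(s)/\lambda}. \tag{8}$$

*Proof.* For affine $\ell$ we have $\ell(z)=\mathbb E f\ell(Z)+\langle\nabla\ell,z-\mathbb EfZ\rangle$. The inequalities $2f\ell\le\lambda f^2+\ell_+^2/\lambda$ and $2\langle x,y\rangle\le|x|^2+|y|^2$ give (7).

The objective in (3) is concave and continuously differentiable in $(\nabla\ell,\ell(0))$. It is at most

$$2B|\nabla\ell|+2\ell(0)-|\nabla\ell|^2-\lambda^{-1}(\ell(0)-B|\nabla\ell|)_+^2,$$

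so it tends to $-\infty$ at infinity, uniformly in $z$. Hence a maximizer exists. With $f=\ell_z(Z)_+/\lambda$, its first-order conditions are $\mathbb Ef=1$ and $z-\mathbb EfZ=\nabla\ell_z$. Strict concavity in the gradient determines $\nabla\ell_z$, and $\mathbb Ef=1$ then determines the intercept. Uniqueness and the uniform bound give continuity in $z$. Substitution gives $r_\lambda(z)=\ell_z(z)=|\nabla\ell_z|^2+\lambda\mathbb Ef^2\ge\lambda$.

Every nonconstant affine function equals $\gamma(s-\delta_u)$ with $\gamma>0$, $|u|=1$ and $s\in\mathbb R$, and these functions are dense. Optimizing over $\gamma$ gives the ratio in (8), which vanishes for $s\le0$. ∎

For honest rules, formula (2) fails because the weights can react to the noise of other observations. The next lemma replaces it.

**Lemma 2.** *Suppose $h$ is bounded and Assumption 2 holds. Let $|u|=1$, $s>0$ and $N=1+m\mathbb P(\delta_u(Z)\le8s)$. If $s\sqrt N\le1/(50\kappa^2)$, then every honest rule has conditional risk at least $s^2$ at every $x$ with $0\le\delta_u(h(x))\le s$.*

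*Proof.* Fix $X=x$ and $z=h(x)$. Put

$$\xi_i=\langle u,\epsilon_i\rangle,\qquad W=\sum_iw_i\xi_i,\qquad D=\sum_iw_i\delta_u(Z_i)\ge0 .$$

Then $e:=\langle u,\hat Y-z\rangle=\delta_u(z)-D+W$. Suppose that $\mathbb Ee^2<s^2$. Honesty gives $\mathbb EW=0$, so $\mathbb ED\le2s$. For $I=\{i:\delta_u(Z_i)\le8s\}$, it follows that $\mathbb E\sum_{i\in I}w_i\ge3/4$.

Let $G=N^{-1/2}\sum_{i\in I}\xi_i$, so that $\mathbb EG^2\le\kappa$, and let $\phi(y)=\min(y,7\kappa)$. Since $D\ge0$ and $|\phi(G)|\le|G|$,

$$\mathbb E[W\phi(G)]=\mathbb E[(e-\delta_u(z))\phi(G)]+\mathbb E[D\phi(G)]\le2s\sqrt\kappa+14\kappa s\le16\kappa s .$$

We now bound the same expectation from below. In the $i$-th term of $W$, condition on all variables except $\epsilon_i$. This fixes $w_i$ and $I$. If $i\notin I$, the term has conditional mean zero.

If $i\in I$, then $G_i=G-N^{-1/2}\xi_i$ is also fixed, so we may replace $\xi_i\phi(G)$ by $\xi_i(\phi(G)-\phi(G_i))$. This quantity is nonnegative. It equals $N^{-1/2}\xi_i^2$ when $G_i\le5\kappa$ and $|\xi_i|\le2\kappa$. By Assumption 2, conditionally,

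$$\mathbb E[\xi_i^2\mathbf 1(|\xi_i|\le2\kappa)]\ge\frac3{4\kappa},\qquad \mathbb P(|\xi_i|\le2\kappa)\ge\frac34 .$$

The first inequality gives

$$\mathbb E[W\phi(G)]\ge\frac{3}{4\kappa\sqrt N}\,\mathbb E\sum_{i\in I}w_i\mathbf 1(G_i\le5\kappa).$$

If $G_i>5\kappa$ and $|\xi_i|\le2\kappa$, then $G>3\kappa$. The second inequality therefore gives

$$\mathbb E\sum_{i\in I}w_i\mathbf 1(G_i>5\kappa)\le\frac43\,\mathbb E\sum_{i\in I}w_i\mathbf 1(G>3\kappa)\le\frac43\,\mathbb P(G>3\kappa)\le\frac14 .$$

Hence $3/(8\kappa\sqrt N)\le16\kappa s$, which contradicts $s\sqrt N\le1/(50\kappa^2)$. ∎

### A.2 Proofs of Propositions 1 and 2 and Theorem 1

*Proposition 1.* Let $\bar h=(1,h)$ and $\Sigma=\mathbb E\bar h(X)\bar h(X)^\top$. Take $f(x',x)=\bar h(x')^\top\Sigma^\dagger\bar h(x)$, where $\Sigma^\dagger$ is the pseudoinverse. Then $\mathbb E[f(X_1,X)\bar h(X_1)\mid X]=\bar h(X)$, so the kernel has unit mass and (1) is unbiased. Since $\mathbb Ef^2=\operatorname{rank}\Sigma\le q+1$, the risk is at most $(q+1)(B^2+\sigma^2)/m$. ∎

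*Proposition 2.* By (2), $R_m^+$ is the expected minimum of the objective in (5) with $h$ in place of $\hat h$. This replacement changes the square root of the objective by at most $2\|\hat h-h\|_\infty$, for every $w$. Apply this at the two minimizers and use Minkowski's inequality. ∎

*Theorem 1.* As in the proof of (7), all convex weights and all affine $\ell$ satisfy

$$2\ell(z)-|\nabla\ell|^2-\sigma^{-2}\sum_i\ell(Z_i)_+^2\le\Big|z-\sum_iw_iZ_i\Big|^2+\sigma^2\sum_iw_i^2 .$$

Taking $z=Z$, $\ell=\ell_Z$ and expectations proves the lower bound.

For the upper bound, fix the target $z$. Write $r=r_\lambda(z)$ and $f_i=\ell_z(Z_i)_+/\lambda$, and put

$$S=m^{-1}\sum_if_i,\qquad W=m^{-1}\sum_if_i(Y_i-z).$$

The rectified rule has error $W/S$ when $S>0$. By Lemma 1, $\mathbb Ef_1^2/m\le r/\sigma^2$ and $\mathbb E|W|^2\le r+g(z)$, where

$$g(z)=m^{-1}\mathbb E[f_1^2|Z_1-z|^2]\le4B^2r/\sigma^2 .$$

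Given the predictors, every split rule has risk at most $4B^2+\sigma^2$. For $0<\eta<1$, the risk at $z$ is therefore at most

$$(1-\eta)^{-2}(r+g(z))+(4B^2+\sigma^2)\,\mathbb P(S<1-\eta). \tag{9}$$

Take $\eta=1/2$. Chebyshev's inequality gives $\mathbb P(S<1/2)\le4r/\sigma^2$, and the result follows. ∎

### A.3 Proof of Theorem 2

We use the theorem of Dudley [1974]. A convex body inside a fixed ball of $\mathbb R^q$ is contained in a polytope that lies within distance $\tau$ of it and has at most $C\tau^{-(q-1)/2}$ facets, for all $\tau$ in a fixed interval $(0,\tau_0]$.

By (7) with $f=1$, we have $r_\lambda\le4B^2+\sigma^2$. Fix $0<\eta\le4B^2+\sigma^2$, put $\tau=\sqrt\eta/2$, and let $E=\{z\in K:r_\lambda(z)>\eta\}$.

For $z\in E$, formula (8) provides $(u,s)$ such that $y=s-\delta_u(z)>\sqrt\eta$ and $M_u(s)<\lambda y^2/\eta$. On the open half-space $G_z=\{z':\langle u,z'-z\rangle>-\tau\}$ we have $s-\delta_u>y/2$. Thus $\mathbb P(Z\in G_z)\le4\lambda/\eta$.

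Let $K'=K\setminus\bigcup_{z\in E}G_z$, a compact convex set. Suppose a closed half-space $L$ misses $K'$. Helly's theorem, applied to the compact convex sets $(L\cap K)\setminus G_z$, shows that at most $q+1$ of the $G_z$ cover $L\cap K$. Hence

$$\mathbb P(Z\in L)\le4(q+1)\lambda/\eta .$$

If $K'$ is empty, two such half-spaces cover $E$. Otherwise, every point of $E$ is at distance at least $\tau$ from $K'$. Apply Dudley's theorem with accuracy $\tau/3$ to the closed $\tau/3$-neighborhood of $K'$. The closed outer half-spaces of the facets miss $K'$ and cover $E$. In both cases,

$$\mathbb P(r_\lambda(Z)>\eta)\le\min\{1,C\lambda\eta^{-(q+3)/4}\}.$$

Integrating over $\eta$ and using Theorem 1 proves the bounds. Model (C) with $q=1$ or $q=d+1$ shows that they are sharp. ∎

### A.4 Proof of Theorem 3

Put $A=2/((a+1)(a+2))$ and $s_0=\lambda^{1/(a+2)}$. Let $t(z)=\min_{|u|=1}\delta_u(z)$, and let $v(z)$ be a measurable minimizer. Inside expectations, $t$ and $v$ mean $t(Z)$ and $v(Z)$.

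Since $M_u(s)=2\int_0^s(s-y)\mathbb P(\delta_u(Z)\le y)\,dy$, we have

$$M_u(s)\sim AV(u)s^{a+2}\quad(s\downarrow0),\qquad M_u(s)\ge cs^2\min(s^a,1)\quad(s>0),$$

uniformly in $u$. The term $(u,s)$ in (8) is consequently at most

$$\min\{s^2,\ C\lambda\max(s^{-a},1)\}. \tag{10}$$

It vanishes unless $s>t(z)$. Thus, for large $m$, we have $r_\lambda(z)\le Cs_0^2$ and $r_\lambda(z)\le C\lambda t(z)^{-a}$ on $K$.

In Steps 1–3, let $k=q-1\ge1$.

**Step 1: the distribution near the boundary.** The Lagrange condition for $v=v(z)$ and Euler's identity give $z=\nabla H(v)-tv$. Therefore

$$\delta_u(z)=t+\Delta(u,v)-\tfrac t2|u-v|^2,\qquad \Delta(u,v)=H(u)-\langle u,\nabla H(v)\rangle .$$

Taylor's formula gives $\Delta(u,v)=\frac12(u-v)^\top\nabla^2H(v)(u-v)+o(|u-v|^2)$, uniformly.

For a small $\varrho>0$, the function $H-\varrho|\cdot|$ has positive semidefinite Hessian away from the origin, and so it is convex. Its tangent inequality at $v$ gives $\Delta(u,v)\ge\varrho|u-v|^2/2$. Hence

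$$\delta_u(z)\ge t+\tfrac\varrho4|u-v|^2\qquad\text{if }t\le\varrho/2 . \tag{11}$$

Let $\varphi$ be continuous and positive. By Laplace's method, as $\theta\to\infty$ and uniformly for $t\le\varrho/2$,

$$\int\varphi(u)e^{-\theta\delta_u(z)}du\sim\Big(\frac{2\pi}\theta\Big)^{k/2}\frac{\varphi(v)e^{-\theta t}}{\det(\nabla^2H(v)|_{v^\perp}-tI)^{1/2}} .$$

On the other hand, Assumption 3 gives $\mathbb Ee^{-\theta\delta_u(Z)}\sim\Gamma(a+1)V(u)\theta^{-a}$, uniformly in $u$. We combine these by Fubini's theorem. For each fixed $t_1>0$, points with $t>t_1$ contribute only $O(e^{-\theta t_1})$, so the determinant may be replaced by $J(v)$. We obtain

$$\mathbb E[\varphi(v)J(v)^{-1/2}e^{-\theta t}]\sim(2\pi)^{-k/2}\Gamma(a+1)\,\theta^{-b}\int\varphi V\,du .$$

The left side is bounded, so $b\ge0$.

We now use Karamata's theorem [Feller, 1971, Section XIII.5]. If a measure on $[0,\infty)$ has Laplace transform asymptotic to $C\theta^{-b}$ as $\theta\to\infty$, with $b\ge0$, then its mass on $[0,\tau]$ is asymptotic to $C\tau^b/\Gamma(b+1)$ as $\tau\downarrow0$. By this theorem and linearity, every continuous $\psi$ satisfies

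$$\tau^{-b}\,\mathbb E[\psi(v)\mathbf 1(t\le\tau)]\to C_1\int\psi J^{1/2}V\,du,\qquad C_1=\frac{\Gamma(a+1)}{(2\pi)^{k/2}\Gamma(b+1)}. \tag{12}$$

**Step 2: rescaling.** Define the jointly continuous function

$$F_v(y)=\sup_{s>0}\frac{(s-y)_+^2}{1+AV(v)s^{a+2}} .$$

Fix $T$ and consider $t(z)\le Ts_0$. By (10), the terms of (8) with $s>Ls_0$ are at most $Cs_0^2(L^{-a}+s_0^a)$. By (11), a nonzero term with $s\le Ls_0$ has $|u-v|^2\le4Ls_0/\varrho$, so $V(u)=V(v)+o(1)$. Also $\delta_u(z)\ge t$, with equality at $u=v$. Letting $m\to\infty$ and then $L\to\infty$ gives

$$s_0^{-2}r_\lambda(z)=F_v(t/s_0)+o(1),\qquad\text{uniformly on }\{t\le Ts_0\}.$$

By (12), $\mathbb P(t\le\tau)\le C\tau^b$ for all $\tau>0$. A dyadic decomposition then gives

$$\mathbb E[r_\lambda(Z)\mathbf 1(t>Ts_0)]\le C\lambda(Ts_0)^{b-a}=Cs_0^{b+2}T^{-k/2}.$$

On $y\le T$, approximate $F_v(y)$ uniformly by finite sums of functions $\psi(v)\mathbf 1(y\le y_j)$ with $y_j>0$, and apply (12). Letting $T\to\infty$ and using $s_0^{b+2}=\lambda^\beta$, we find

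$$\lambda^{-\beta}\,\mathbb Er_\lambda(Z)\to C_1\int J^{1/2}V\int_{[0,\infty)}F_u(y)\,d(y^b)\,du=C_1A^{-\beta}I_0\int J^{1/2}V^{1-\beta}du .$$

Here $I_0=\int F\,d(y^b)$ with $F(y)=\sup_{s>0}(s-y)_+^2/(1+s^{a+2})$. When $b=0$, $d(y^b)$ denotes the unit mass at zero.

**Step 3: the constant.** The maximizing $s$ in $F(y)$ satisfies

$$y=\frac{as^{a+2}-2}{(a+2)s^{a+1}},\qquad F'(y)=-\frac4{(a+2)s^{a+1}} .$$

Since $F(y)=O(y^{-a})$ and $b<a$, integration by parts gives $I_0=(b+1)^{-1}\int_0^\infty y^{b+1}dF'(y)$. Substituting $\zeta=2/(as^{a+2})$ yields

$$I_0=\frac{2(a+1)}{(a+2)(b+1)}\Big(\frac a{a+2}\Big)^{b+2}\Big(\frac2a\Big)^\beta\int_0^1\zeta^{-\beta}(1-\zeta)^{b+1}d\zeta .$$

Thus $C_1A^{-\beta}I_0$ equals the constant (6).

**Step 4: the case $q=1$.** Now $K$ is an interval. Fix a large $T$ and a small $s_1$, less than half the length of $K$, and put $t_1=as_1/(a+2)$. The regions $t<Ts_0$ and $t>t_1$ each contribute $O(\lambda)$ to $\mathbb Er_\lambda(Z)$.

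In the remaining region, the terms of (8) with $s>s_1$ are $O(\lambda)$. The other nonzero terms have $u=v$ and $Ts_0\le s\le s_1$. Their denominators equal $AV(v)s^{a+2}/\lambda$ up to a relative error that vanishes as $s_1\to0$ and $T\to\infty$. Moreover,

$$\sup_{s>t}\frac{(s-t)^2}{s^{a+2}}=\frac{4a^a}{(a+2)^{a+2}}\,t^{-a},$$

with the supremum attained at $s=t(a+2)/a\le s_1$. At each endpoint, integration by parts gives

$$\int_{Ts_0}^{t_1}t^{-a}\,d\mathbb P(\delta_v(Z)\le t)\sim aV(v)\log(1/s_0)\sim\frac{aV(v)}{a+2}\log m .$$

Summing over the two endpoints gives $\mathbb Er_\lambda(Z)\sim4(a+1)a^{a+1}(a+2)^{-a-2}\lambda\log m$.

**Step 5: the rectified rule attains the constant.** We refine (9). From $\mathbb Ee^{-\theta f_1}\le\exp(-\theta+\theta^2\mathbb Ef_1^2/2)$ for $\theta\ge0$, Chernoff's bound gives

$$\mathbb P(S<1-\eta)\le\exp\big(-\eta^2\sigma^2/(2r)\big).$$

This is $o(r)$ uniformly in $z$, because $\sup_Kr_\lambda\to0$.

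Let $\omega(s_1)$ be the largest diameter of a cap of width $s_1$. Since $H$ is differentiable away from the origin, each supporting hyperplane meets $K$ in one point. Compactness then gives $\omega(s_1)\to0$ as $s_1\to0$.

Suppose $\ell_z=\gamma(s-\delta_u)$ with $s<s_1$. Since $\ell_z(z)>0$, the point $z$ and every $Z_i$ with $f_i>0$ lie in one cap of width $s_1$. Hence $g(z)\le\omega(s_1)^2r/\sigma^2$. Otherwise, either $\ell_z$ is constant and $r=\lambda$, or $s\ge s_1$ and (10) applies. In both of these cases $g(z)\le C(s_1)\lambda$.

The risk of the rectified rule is therefore at most

$$(1-\eta)^{-2}\Big[\big(1+\omega(s_1)^2/\sigma^2\big)\mathbb Er_\lambda(Z)+C(s_1)\lambda\Big]+o(\mathbb Er_\lambda(Z)).$$

Steps 2 and 4 show that $\lambda=o(\mathbb Er_\lambda(Z))$. Let $m\to\infty$ and then $\eta,s_1\to0$. Together with Theorem 1, this proves both asymptotic formulas.

**Step 6: honest rules.** Let $q\ge2$ and $s=cm^{-1/(a+2)}$ with $c$ small. For large $m$, Lemma 2 applies to every direction. By (12), $R_m^{\rm hon}\ge s^2\mathbb P(t\le s)\ge c's^{b+2}$, which has order $m^{-\beta}$. ∎

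### A.5 Proof of Theorem 4

(i) Put $\rho=m^{-1/(d+4)}$. Given $x$, let $\bar x$ be its projection onto $[\rho^2,1-\rho^2]^d$. Let $P_x$ be the box centered at $\bar x$ with half-widths $\rho_j=\min(\rho,\bar x_j,1-\bar x_j)$. Use $f=\mathbf 1_{P_x}/(p\operatorname{vol}P_x)$ in (7).

Then $\mathbb EfZ$ is the Lebesgue average of $h$ over $P_x$. By the symmetry of the box, it equals $h(\bar x)+O(\rho^2)=h(x)+O(\rho^2)$. Also $\mathbb Ef^2\le C\prod_j\rho_j^{-1}$, and

$$\int_0^1\rho_j^{-1}dx_j\le\rho^{-1}+2+2\log(1/\rho)\le C/\rho .$$

Hence $\mathbb Er_\lambda(Z)\le C(\rho^4+\lambda\rho^{-d})$, and Theorem 1 applies.

(ii) Let $u_0$ be regular of rank $k$. By compactness and the implicit function theorem, all $u$ near $u_0$ are regular, and $u\mapsto x_u$ is $C^1$ with derivative $Q_u^{-1}Dh(x_u)^\top$. Uniformly for these $u$ and all $x$ in the cube,

$$c|x-x_u|^2\le\delta_u(h(x))\le C|x-x_u|^2 . \tag{13}$$

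The derivative has rank $k$ at $u_0$, so the points $x_u$ include an embedded $k$-dimensional $C^1$ disc. Rescaling $u$ does not change $x_u$, so we may take $|u|=1$.

The $\sqrt{s/C}$-neighborhood of the disc has probability at least $cs^{(d-k)/2}$ for small $s$. By (13), each of its points has $\delta_u(h(x))\le s$ for some such $u$, and $\mathbb P(\delta_u(Z)\le8s)\le Cs^{d/2}$. Lemma 2 applies with $s=c'm^{-2/(d+4)}$ for small $c'$. It gives $R_m^{\rm hon}\ge cs^{2+(d-k)/2}$, as claimed.

(iii) The preceding facts now hold uniformly on the sphere. We have $\nabla H(u)=h(x_u)$ and

$$\nabla^2H(u)=Dh(x_u)Q_u^{-1}Dh(x_u)^\top .$$

This matrix is continuous in $u$, positive semidefinite, of rank $q-1$, and annihilates $u$. It is therefore positive definite on $u^\perp$.

Taylor's formula gives $\delta_u(h(x))=\frac12(x-x_u)^\top Q_u(x-x_u)+o(|x-x_u|^2)$, uniformly. Together with (13) and the volume formula for an ellipsoid, this gives $\mathbb P(\delta_u(Z)\le s)\sim V(u)s^{d/2}$ uniformly. Thus Assumption 3 holds. ∎

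### A.6 Proof of Theorem 5

Let $f=f(X_1,X)$ be symmetric and nonnegative, and put $Tg(x)=\mathbb E[f(X_1,x)g(X_1)]$. Let $e=\|Th-h\|_{L_2(\mathbb P_X)}$. The risk of (1) is at least $e^2+\lambda\mathbb Ef^2$, so we may assume that $\mathbb Ef^2<\infty$ and $e\le m^{-2/(j+4)}$.

We use unit mass only through the weaker condition

$$\|T1-1\|_{L_2(\mathbb P_X)}\le Ce . \tag{14}$$

By symmetry, the usual Dirichlet form identity gives

$$\tfrac12\mathbb E[f\,|Z-Z_1|^2]=\mathbb E[|Z|^2(T1(X)-1)]-\mathbb E\langle Z,Th(X)-Z\rangle\le Ce .$$

Let $p_U=\mathbb P(X\in U)$. By (14), $\mathbb E[f\mathbf 1(X\in U)]\ge p_U/2$ for large $m$. Take $\rho^2=C'm^{-2/(j+4)}$ with $C'$ large. Since $f\ge0$, Markov's inequality gives

$$\mathbb E[f\,\mathbf 1(X\in U,\ |Z-Z_1|\le\rho)]\ge p_U/4 .$$

The event in this display has probability at most $C\rho^j$. By the Cauchy–Schwarz inequality, $\mathbb Ef^2\ge c\rho^{-j}$, so the risk is at least $cm^{-4/(j+4)}$.

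Finally, if $Dh$ has rank $j$ somewhere, it has rank at least $j$ at an interior point. There, $j$ coordinates of $h$ can be completed to a local $C^1$ diffeomorphism. A change of variables on a small neighborhood $U$ verifies the hypothesis. ∎

### A.7 Proof of Corollary 1

Let all class probabilities be at least $p_0>0$, and identify the plane of the simplex isometrically with $\mathbb R^q$. Convex rules commute with this identification. For a unit vector $u$ whose coordinates sum to zero, the conditional variance of $\langle u,Y\rangle$ is $\min_y\sum_lh_l(X)(u_l-y)^2\ge p_0$. Thus Assumption 2 holds.

Also $p_0\le\mathbb E(|\epsilon|^2\mid X)\le1$. The risk of weights that do not use the evaluating responses is therefore within constant factors of (2) with $\sigma=1$. Theorems 3 and 4 now give (i) for normalized weights.

For arbitrary nonnegative weights, work in $\mathbb R^{q+1}$ and put $S=\sum w_i$ and $e=|\sum w_iZ_i-Z|$. Summing coordinates gives $|S-1|\le\sqrt{q+1}\,e$.

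If $S\ge1/2$, the weights $w_i/S$ have bias at most $e+|S-1|$, and their sum of squares is at most $4\sum w_i^2$. If $S<1/2$, then $e^2\ge1/(4q+4)$, while equal weights have squared error at most $2$. Normalization therefore increases the risk by at most a constant factor, which proves (i).

Summing coordinates also gives $|T1-1|\le\sqrt{q+1}\,|Th-h|$, which is (14). The proof of Theorem 5, with $p_0/m$ in place of $\lambda$, gives (ii). ∎

### A.8 Verification of Table 1

The column $R_m^s$ follows from Proposition 1.

In model (A), use the coordinates $y$. The unique maximizer in direction $u$ is $\bar u=(u,0)$. There the Hessian is $-e^{-1/2}(I+\bar u\bar u^\top)$, and the Jacobian is $e^{-1/2}[\,I_q-uu^\top,\ 0\,]$, of rank $q-1$. The Jacobian has rank $q$ at $y=0$. Theorems 4(iii) and 5 apply.

In model (B), the Jacobian has rank $d$ everywhere. For an interior point $x_0$, the direction proportional to $(2x_0,-1)$ is regular with maximizer $x_0$. Theorems 4(i), 4(ii) and 5 apply.

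In model (C), $K$ is the unit ball. By rotation invariance, $\mathbb P(\delta_u(Z)\le s)\sim Vs^{d/2}$ with a constant $V$. Theorem 3 applies with $a=d/2$. Theorem 5 applies with $j=\min(q,d)$, by the same change of variables in a local chart.

It remains to bound $R_m^{s+}$ from above in model (C) with $q\le d$. Take the heat kernel of $\mathbb S^d$ at time $\tau\le1$, and average one argument over the orthogonal transformations of the last $d+1-q$ coordinates. The resulting kernel is symmetric, positive and of unit mass, and $Th=e^{-d\tau}h$.

Let $n_l$ be the dimension of the space of invariant spherical harmonics of degree $l$. On the sphere, an invariant polynomial of degree at most $l$ is a polynomial of degree at most $l$ in $x_1,\dots,x_q$. Hence $n_0+\dots+n_l\le\binom{l+q}q$, and

$$\mathbb Ef^2=\sum_{l\ge0}n_le^{-2l(l+d-1)\tau}\le C\tau^{-q/2}.$$

The risk is at most $C(\tau^2+\tau^{-q/2}/m)$. Taking $\tau=m^{-2/(q+4)}$ gives $R_m^{s+}\le Cm^{-4/(q+4)}$. ∎
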